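# A Short Proof of the Exact Iteration Bound for Ascending Auctions with Multiple Differentiated Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the ascending auction in a market with several types of items and several units of each type. Valuations are assumed to be integer-valued, monotone, and concave-extensible, and to satisfy the strong gross substitutes condition. Murota, Shioura, and Yang proved that, from an integral price vector lying below some minimizer of the Lyapunov function, the number of price updates equals the L∞ distance to the nearest such minimizer. We give a short proof of this theorem that starts from the substitutes condition and uses only elementary facts about polyhedra. A rounding property of demand yields the discrete midpoint inequality, and one application of this inequality settles each iteration.

## 1 Introduction

We study the number of rounds that an ascending auction needs to price a collection of indivisible items. This number was determined by Murota, Shioura, and Yang [16, Theorem 1.2] by means of discrete convex analysis. The purpose of this paper is to give a simpler, self-contained proof of their theorem.

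**Auction Model and Lyapunov Function** Let $N=\{1,\dots,n\}$ be the set of item types and $M=\{1,\dots,m\}$ the set of bidders. The supply is $u\in\mathbb Z^n_+$. We write $[a,b]_{\mathbb Z}=\{x\in\mathbb Z^n\mid a\le x\le b\}$ and call the elements of $[\mathbf 0,u]_{\mathbb Z}$ *bundles*. Bidder $j$ has a valuation $f_j$ on the bundles. For $p\in\mathbb R^n$, put

$$V_j(p)=\max_x\{f_j(x)-p^\top x\},\qquad D_j(p)=\arg\max_x\{f_j(x)-p^\top x\},$$

where $x$ ranges over the bundles. The *Lyapunov function* is

$$L(p)=\sum_{j\in M}V_j(p)+u^\top p .$$

A *minimizer of $L$* means a minimizer over $\mathbb R^n$ unless another set is named. Under the assumptions below, these minimizers are the Walrasian equilibrium price vectors [1, 16]. This fact motivates the problem but is not used in the proofs.

**Strong Gross Substitutes Condition** We keep the hypotheses of [16] throughout. Each $f_j$ is integer-valued and monotone nondecreasing. It is *concave-extensible*, that is, the restriction of a concave function on the real box between $\mathbf 0$ and $u$. It also satisfies the following condition of Milgrom and Strulovici [11], in which $x(N)=\sum_{i\in N}x(i)$.

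> **(SGS)** If $p,q\in\mathbb R^n_+$, $p\le q$, and $x\in D_j(p)$, then some $y\in D_j(q)$ satisfies $y(N)\le x(N)$ and $y(i)\ge x(i)$ for all $i$ with $p(i)=q(i)$.

Concave-extensibility is imposed in [16] just before its Theorem 1.5. Section A.3 shows that it cannot be dropped.

**Ascending Auction** Let $\chi_X$ denote the characteristic vector of $X\subseteq N$, and let $\mathbf 1=\chi_N$. The following version of Ausubel's auction [1] is analyzed in [16].

> **Algorithm Ascend**
> Step 0: Start from $p:=p^\circ\in\mathbb Z^n$.
> Step 1: Choose any $X\subseteq N$ for which $L(p+\chi_X)$ is smallest.
> Step 2: If this value equals $L(p)$, return $p$.
> Step 3: Replace $p$ by $p+\chi_X$ and repeat from Step 1.

An *iteration* is one execution of Step 1. Define

$$\hat\mu(p^\circ)=\min\{\|z-p^\circ\|_\infty\mid z\in\arg\min L,\ z\ge p^\circ\}.$$

**Our Contribution** We give a new proof of the following theorem.

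**Theorem 1.1** ([16, Theorem 1.2]). *Under the above assumptions on the valuations, let $p^\circ\in\mathbb Z^n$ satisfy $p^\circ\le z$ for some minimizer $z$ of $L$. However ties are broken,* Ascend *returns a minimizer $p^*$ of $L$ after exactly $\hat\mu(p^\circ)+1=\|p^*-p^\circ\|_\infty+1$ iterations.*

The proof in [16] has two stages. The first establishes L♮-convexity of $L$. It passes through the splitting of items into single units [11], the equivalence of gross substitutes and M♮-concavity [7], and the conjugacy theorem [13]. The existence of an integral minimizer is quoted from [1]. The second stage shows that each update lowers $\hat\mu$ by one. It locates an extremal set of coordinates inside $X$ and then, in a case distinction, modifies the target minimizer. Each of these steps uses [13, Theorem 7.7]. See [9] for an earlier analysis, [17] for the journal version, and [8, 14, 15] for generalizations. The recent proof in [15] keeps the same scheme.

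We replace the first stage, integrality included, by one elementary statement about a single bidder (Proposition 2.1). We replace the second by an induction with one inequality and no case distinction (Proposition 3.1). None of the results just listed is used.

The same argument counts the iterations of the descending and greedy auctions. We do not treat the two-phase auction of [16], nor its separate result on the time needed for Step 1, which has been improved in [4].

**Our Technique** For $z\in\mathbb R^n$ and $\theta\in[0,1)$, put

$$z_\theta=\lfloor z+\theta\mathbf 1\rfloor ,$$

with rounding taken componentwise. We need only the following two properties of $L$.

**Theorem 1.2.** *Under the above assumptions on the valuations, the following hold.*

(i) *For all $p,q\in\mathbb Z^n$,*

$$L\Bigl(\Bigl\lfloor\frac{p+q}2\Bigr\rfloor\Bigr)+L\Bigl(\Bigl\lceil\frac{p+q}2\Bigr\rceil\Bigr)\le L(p)+L(q).\tag{1}$$

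(ii) *If $z$ is a minimizer of $L$, then so is $z_\theta$ for every $\theta\in[0,1)$.*

These properties are known in discrete convex analysis [13], where (1) is called discrete midpoint convexity [5, 6]. Our direct derivation borrows two ideas. Reading substitutability from the facet normals of demand regions is the method of Baldwin and Klemperer [2]. Averaging over the threshold $\theta$ is the device behind the Lovász extension [10].

We then show that the $k$-th price vector is optimal in a box of side $k$. This type of invariant is also not new. It is used for other descent algorithms by Moriguchi, Murota, Tamura, and Tardella [12] and by Tamura and Tsurumi [18], who first develop "parallelogram inequalities". As far as we recall, it also occurs in work on phase unwrapping [3]. The step that we have not found in earlier work is our proof of the invariant: in the next box, a minimizer nearest to the current price is a fixed point of rounded averaging, and so is one update away.

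The whole proof of Theorem 1.1 consists of Sections 2, 3.1, and A.1.

## 2 Property of Demand Sets and Lyapunov Function

In this section we derive Theorem 1.2 from the following rounding property, which is proved from the definitions in Section A.1.

**Proposition 2.1.** *For every $j\in M$ and $z\in\mathbb R^n$, there is a bundle $x_j\in D_j(z)$ such that $x_j\in D_j(z_\theta)$ for all $\theta\in[0,1)$.*

*Proof of Theorem 1.2.* Given $z$, take the bundles $x_j$ of Proposition 2.1. The affine function

$$\ell(w)=\sum_{j\in M}\bigl(f_j(x_j)-w^\top x_j\bigr)+u^\top w$$

satisfies $\ell\le L$ everywhere, with equality at $z$ and at every $z_\theta$.

(i) For $z=(p+q)/2$ we have $z_0=\lfloor z\rfloor$, $z_{1/2}=\lceil z\rceil$, and $z_0+z_{1/2}=p+q$. Hence

$$L(z_0)+L(z_{1/2})=\ell(z_0)+\ell(z_{1/2})=\ell(p)+\ell(q)\le L(p)+L(q).$$

(ii) Since $z=\int_0^1z_\theta\,d\theta$ and $\ell$ is affine, $L(z)=\int_0^1L(z_\theta)\,d\theta$. The integrand is at least $L(z)$, and each value of $z_\theta$ is taken on an interval of positive length. Hence $L(z_\theta)=L(z)$ for all $\theta$. □

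## 3 Analysis for Number of Iterations

### 3.1 Ascending Auction

Let $p_0=p^\circ,p_1,p_2,\dots$ be the price vectors generated by Ascend. If the algorithm stops, we continue the sequence by repeating its output. The choice $X=\emptyset$ is optimal at that point, so for every $k\ge0$ the vector $p_{k+1}$ minimizes $L$ over $p_k+\{0,1\}^n$. Put

$$B_k=[p^\circ,\ p^\circ+k\mathbf 1]_{\mathbb Z},$$

and note that $p_k\in B_k$.

**Proposition 3.1.** *For every $k\ge0$, the vector $p_k$ minimizes $L$ over $B_k$.*

*Proof.* The case $k=0$ is trivial. Assume that $p=p_k$ minimizes $L$ over $B_k$. Among the minimizers of $L$ over $B_{k+1}$, choose $q$ with $\|q-p\|_1$ smallest. Since

$$p^\circ\le \frac{p+q}2\le p^\circ+\Bigl(k+\frac12\Bigr)\mathbf 1,$$

we have $p'=\lfloor(p+q)/2\rfloor\in B_k$ and $q'=\lceil(p+q)/2\rceil\in B_{k+1}$. Thus $L(p')\ge L(p)$, and (1) gives $L(q')\le L(q)$. So $q'$ also minimizes $L$ over $B_{k+1}$.

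Now $q'-p=\lceil(q-p)/2\rceil$. Every integer $s$ satisfies $|\lceil s/2\rceil|\le|s|$, with equality only for $s\in\{0,1\}$. The choice of $q$ therefore forces $q-p\in\{0,1\}^n$. Hence $L(p_{k+1})\le L(q)$. □

*Proof of Theorem 1.1.* Let $z$ attain the minimum defining $K=\hat\mu(p^\circ)$. By Theorem 1.2 (ii), $\lfloor z\rfloor$ is a minimizer of $L$, and it also attains this minimum because $p^\circ\le\lfloor z\rfloor\le z$. So $K$ is the least integer $k$ for which $B_k$ contains a minimizer of $L$. By Proposition 3.1, $p_k$ is a minimizer of $L$ if and only if $k\ge K$.

The algorithm cannot stop at $p_k$ with $k<K$, since then $p_k=p_K$ would be a minimizer. It does stop at the minimizer $p^*=p_K$, in iteration $K+1$. Finally, $\|p^*-p^\circ\|_\infty\le K$ because $p^*\in B_K$, and the reverse inequality holds by the definition of $K$. □

Proposition 3.1 uses no property of $L$ other than (1). The same count therefore holds for every function $g:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ satisfying (1), provided that $g(p^\circ)$ is finite and $p^\circ$ lies below a minimizer of $g$. Here minimizers are taken over $\mathbb Z^n$. This is the version for general L♮-convex functions in [14, 16].

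### 3.2 Descending and Greedy Auctions

The algorithm Descend is obtained from Ascend by using the moves $p-\chi_X$ in place of $p+\chi_X$. The algorithm Greedy chooses a best move among all $p\pm\chi_X$. For $d\in\mathbb R^n$, set $d(0)=0$ and

$$\eta(d)=\max_{i\in N\cup\{0\}}d(i)-\min_{i\in N\cup\{0\}}d(i).$$

The next theorem recovers the iteration bounds of [16, Theorems 3.2 and 3.4]. Its proof is in Section A.2.

**Theorem 3.2.** *Let the valuations be as in Theorem 1.1, and let $p^\circ\in\mathbb Z^n$.*

(i) *If $p^\circ$ lies above some minimizer of $L$, then* Descend *returns a minimizer after exactly $1+\min\{\|z-p^\circ\|_\infty\mid z\in\arg\min L,\ z\le p^\circ\}$ iterations.*

(ii) Greedy *returns a minimizer after exactly $1+\min\{\eta(z-p^\circ)\mid z\in\arg\min L\}$ iterations.*

## A Appendix

### A.1 Proof of Proposition 2.1

We drop the index $j$. We write $\chi_i$ for the $i$-th unit vector, and set $\chi_0=\mathbf 0$ and $w(0)=0$ for every price vector $w$.

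Suppose first that $z\ge\mathbf 0$. The nonnegative prices at which a bundle $x$ is demanded form the polyhedron

$$P_x=\{w\in\mathbb R^n_+\mid w^\top(y-x)\ge f(y)-f(x)\ \text{ for all bundles }y\}.$$

These finitely many polyhedra cover $\mathbb R^n_+$. So do the $n$-dimensional ones among them, because their union is closed and dense in $\mathbb R^n_+$. Choose an $n$-dimensional $P_x$ containing $z$. It suffices to show that each of its facets is defined by an inequality

$$w(i)-w(h)\ge c\qquad(i,h\in N\cup\{0\},\ c\in\mathbb Z).\tag{2}$$

Indeed, $z(i)\ge z(h)+c$ implies $\lfloor z(i)+\theta\rfloor\ge\lfloor z(h)+\theta\rfloor+c$, and $\lfloor 0+\theta\rfloor=0$. Every $z_\theta$ then lies in $P_x$.

A facet $w(i)\ge0$ has the form (2). Let $p$ be a relative interior point of any other facet. A defining inequality of $P_x$ that is tight at $p$ is tight on the whole facet. Hence all coordinates of $p$ are positive, and the vectors $y-x$ with $y\in D(p)\setminus\{x\}$ are positive multiples of the inner normal of the facet. There is at least one such vector, since $p$ is on the boundary of $P_x$. Let $d=y-x$ be the longest. Then $D(p)$ lies in the segment from $x$ to $y$ and contains both ends.

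If $d(i)>0$, then for small $\varepsilon>0$ we have

$$D(p-\varepsilon\chi_i)=\{y\},\qquad D(p+\varepsilon\chi_i)=\{x\}.$$

Applied to these two prices, (SGS) gives $d(N)\ge0$ and $d(h)\le0$ for all $h\in N\setminus\{i\}$. If $d(i)<0$, then $x$ and $y$ change roles and these inequalities are reversed. So $d$ has at most one positive and at most one negative entry, and if it has both, they sum to zero. That is, $d$ is a positive integer multiple of $\chi_i-\chi_h$ for some distinct $i,h\in N\cup\{0\}$.

The bundle $x'=x+\chi_i-\chi_h$ lies on the segment from $x$ to $y$, so $x'\in D(p)$ by concave-extensibility. The facet is therefore defined by $w(i)-w(h)\ge f(x')-f(x)$. This has the form (2) because $f$ is integer-valued.

For general $z$, let $I=\{i\in N\mid z(i)<0\}$, and write $w^+$ for the componentwise maximum of $w$ and $\mathbf 0$. Take the bundle $x$ found above for $z^+$, and obtain $\bar x$ by raising $x(i)$ to $u(i)$ for all $i\in I$. Let $w$ be $z$ or any $z_\theta$. Since $(z_\theta)^+=(z^+)_\theta$, we have $x\in D(w^+)$. The items in $I$ are free at $w^+$, so $\bar x\in D(w^+)$ by monotonicity. Passing from $w^+$ to $w$ lowers prices only on $I$, where $\bar x$ contains every unit, so no bundle gains more than $\bar x$ does. Hence $\bar x\in D(w)$. □

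### A.2 Proof of Theorem 3.2 for Algorithms Descend and Greedy

(i) The function $p\mapsto L(-p)$ satisfies (1). Its set of minimizers is closed under rounding down, by Theorem 1.2 (ii) and the fact that $\lceil z\rceil=z_\theta$ for $\theta$ close to $1$. These are the only properties used in Section 3.1, so we may apply that section to this function with the initial vector $-p^\circ$.

(ii) For $a,b\in\mathbb Z_+$, let $B(a,b)=[p^\circ-b\mathbf 1,\ p^\circ+a\mathbf 1]_{\mathbb Z}$, and put

$$S_k=\{q\in\mathbb Z^n\mid\eta(q-p^\circ)\le k\}=\bigcup_{a+b=k}B(a,b).$$

Let $p_k\in S_k$ be the iterates of Greedy, continued by repetition as before. We show by induction that $p_k$ minimizes $L$ over $S_k$. The case $k=0$ is trivial.

Let $p=p_k\in B(a,b)$ with $a+b=k$. Choose a minimizer $q$ of $L$ over $S_{k+1}$ with $\|q-p\|_1$ smallest, say $q\in B(a',b')$ with $a'+b'=k+1$. Exactly one of $a+a'$ and $b+b'$ is odd.

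- If $a+a'$ is odd, then $\lfloor(p+q)/2\rfloor\in S_k$ and $\lceil(p+q)/2\rceil\in S_{k+1}$. The argument of Proposition 3.1 gives $q-p\in\{0,1\}^n$.
- If $b+b'$ is odd, the two roundings change roles, and we obtain $q-p\in\{0,-1\}^n$.

In both cases $L(p_{k+1})\le L(q)$, which completes the induction.

The polyhedral convex function $L$ is bounded below by $f_1(u)+\sum_{j\ne1}f_j(\mathbf 0)$, so it has minimizers. Let $z$ be one for which $K=\eta(z-p^\circ)$ is smallest. We have $z_\theta-p^\circ=(z-p^\circ)_\theta$, and rounding weakly preserves the order of the coordinates, including coordinate $0$. Hence $\int_0^1\eta(z_\theta-p^\circ)\,d\theta=K$. By Theorem 1.2 (ii), some integral minimizer attains $K$. Thus $p_k$ is a minimizer of $L$ if and only if $k\ge K$. As in the proof of Theorem 1.1, the algorithm stops exactly at $p_K$. □

### A.3 Example for Concave-Extensibility

Let $n=1$, $u=2$, and $m=2$, and let both bidders value $0,1,2$ units at $0,0,1$, respectively. These valuations are integer-valued and monotone. They satisfy (SGS), as does every valuation with $n=1$, but they are not concave-extensible. The function $L(p)=2\max\{0,1-2p\}+2p$ has the unique minimizer $p=1/2$, which Ascend cannot reach from $p^\circ=0$.
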